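# Existence of polyhedral Lyapunov functions is undecidable for stable hybrid linear systems in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that synthesize polyhedral Lyapunov functions for hybrid linear systems often take the number of linear pieces as an input. We ask whether a sufficient number of pieces can be computed from the system when the system is already known to be stable, and we show that it cannot. The existence of a polyhedral Lyapunov function is undecidable for exponentially stable systems with four state variables, a continuous vector field and a bounded number of modes. The same holds for convex and for quasiconvex Lyapunov functions. In our reduction, a counter machine is simulated by the convexity constraints on the unknown function, while every trajectory converges to the origin. We also show that the problem is decidable for all planar hybrid linear systems.

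## I. Introduction

A polyhedral Lyapunov function is a maximum of finitely many linear functions that is positive definite and decreases along trajectories. Such certificates can be checked by linear programming. For linear systems under arbitrary switching, one exists whenever the system is asymptotically stable [4].

Berger and Sankaranarayanan [1] study these certificates for hybrid linear systems, in which the switching depends on the state. Their algorithm searches for a function with a prescribed number $m$ of pieces. When the search fails, it may be that $m$ was too small, or that no value of $m$ works. With state-dependent switching, the latter can happen even if the system is stable.

This leads to the following question. *Given a hybrid linear system that is known to be stable, can one compute how many pieces it is enough to try?*

We prove that one cannot. The existence of a polyhedral Lyapunov function is undecidable for exponentially stable systems in $\mathbb R^4$, even with a continuous vector field and a bounded number of modes (Theorem 2). Hence the number of pieces has no computable bound (Corollary 3). In the plane the problem is decidable (Theorem 4). Dimension three remains open.

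The proof uses the fact that a convex Lyapunov function obeys two kinds of inequalities. It decreases along the flow, and its value inside a segment is bounded by its values at the two ends. We build systems that dissipate everywhere except on finitely many disjoint strips. No trajectory can stay in a strip, so these systems are stable. However, where one strip passes between two others, convexity transfers a bound from the outer strips to the middle one. Such places act as AND gates, and we connect them so as to simulate a counter machine.

*Comparison with the literature.* The problem with $m$ prescribed is studied in [1], [3], and [1] gives an NP-hardness reduction for it. (That reduction has $m=2$ and should be read with positivity required only on the domains, since positive definiteness on $\mathbb R^d$ forces $m\ge d+1$. We do not use it.) The algorithm of [2] removes the bound on $m$, but needs bounds on eccentricity and robustness instead. Ahmadi and Jungers [5] show that the number of pieces cannot be bounded in terms of the dimension and the number of modes. Corollary 3 excludes every bound computable from the full description of the system.

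Several stability properties are known to be undecidable. Examples are boundedness of matrix products [6], stability of rectangular hybrid systems in dimension five [7], uniform stability of continuous-time switched linear systems in dimension 94 [8], and stability of polynomial vector fields [9], [10]. These results do not address our question, in which every instance is stable. Jongeneel and Schwan [11] give stable smooth vector fields with no smooth convex Lyapunov function.

The closest result is due to Monniaux [12]. He proves that the existence of a polyhedral inductive invariant is undecidable for linear programs with control locations and six numerical variables. The obstruction there is that a polyhedron cannot follow a parabola forever. This mechanism is not available for strict Lyapunov inequalities, because a curved certificate can always be replaced by a polyhedral one (Lemma 1).

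We borrow the encoding of counters by prime powers from Minsky [14], and the routing of signals along strips in three-dimensional space from Asarin, Maler and Pnueli [15]. The term "weave" is taken from work on over-under patterns of segments [16].

*Organization.* Section II states the problem and the results. Section III presents the reduction, and Section IV treats planar systems. Three proofs are deferred to the appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\times$ for the cross product, $\partial V$ for the subdifferential, and $\mathbb R^d_*=\mathbb R^d\setminus\{0\}$. "Homogeneous" means positively homogeneous of degree one.

## II. Preliminaries and Problem Description

### A. Hybrid linear systems

As in [1], a *hybrid linear system* has a finite set $Q$ of modes. Mode $q$ has a closed polyhedral cone $\mathcal H_q\subseteq\mathbb R^d$, its domain, and a matrix $A_q$. All data are rational. Trajectories solve $\dot z\in\mathcal F(z)$, where
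$$\mathcal F(z)=\{A_qz: q\in Q,\ z\in\mathcal H_q\}.$$

We call the system *continuous* if the domains are full-dimensional, have disjoint interiors and cover $\mathbb R^d$, and if $\mathcal F$ is single-valued. The system is then an ordinary differential equation $\dot z=f(z)$ with $f$ homogeneous and globally Lipschitz.

### B. Polyhedral Lyapunov functions

A function $V(z)=\max_{1\le i\le m}c_i^\top z$ is a *polyhedral Lyapunov function* if

- **(C1)** $V>0$ on $\mathbb R^d_*$;
- **(C2)** $c_i^\top v<0$ whenever $z\in\mathbb R^d_*$, $v\in\mathcal F(z)$ and $c_i^\top z=V(z)$.

The following approximation argument is standard; see [4], [13] for switched systems.

**Lemma 1.** Let $V$ be convex, homogeneous and positive on $\mathbb R^d_*$. Suppose that $c^\top v<0$ for all $z\in\mathbb R^d_*$, $v\in\mathcal F(z)$ and $c\in\partial V(z)$. Then the system has a polyhedral Lyapunov function.

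*Proof.* Let $(c_i)$ be dense in the compact set $\partial V(0)$, and let $V_m(z)=\max_{i\le m}c_i^\top z$. Then $V_m\to V$ uniformly on the unit sphere, so (C1) holds for large $m$. Suppose that (C2) fails for infinitely many $m$. Along a subsequence, the violating mode $q$ is fixed, and the violating unit vectors and pieces converge to some $z\in\mathcal H_q$ and $c\in\partial V(0)$. Then $c^\top z=V(z)$, so $c\in\partial V(z)$. Also $c^\top A_qz\ge0$, a contradiction. ∎

Our negative instances exclude a much larger class of certificates. For a continuous system, a *quasiconvex Lyapunov function* is a continuous function on a ball centered at the origin that has convex sublevel sets and strictly decreases along all trajectory arcs in the punctured ball. Every polyhedral Lyapunov function is one.

**Theorem 2.** There are a constant $M$ and an undecidable set $E\subseteq\mathbb N$ with the following property. Given $d\ge4$ and $k\in\mathbb N$, one can compute a continuous, globally exponentially stable hybrid linear system in $\mathbb R^d$ with at most $M$ modes, such that

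1. if $k\in E$, the system has a polyhedral Lyapunov function;
2. if $k\notin E$, the system has no quasiconvex Lyapunov function.

*Proof.* See Section III. ∎

**Corollary 3.** No algorithm computes, for every continuous exponentially stable system in $\mathbb R^4$, a number $m$ such that the system either has a polyhedral Lyapunov function with at most $m$ pieces or has none at all.

*Proof.* For given $m$, the existence of $c_1,\dots,c_m$ satisfying (C1) and (C2) is a first-order sentence over the reals, so it is decidable [17]. Such an algorithm would therefore decide $E$. ∎

**Theorem 4.** It is decidable whether a hybrid linear system in $\mathbb R^2$, continuous or not, has a polyhedral Lyapunov function.

*Proof.* See Section IV. ∎

## III. Reduction from Counter Machines

We first define a family of stable systems in $\mathbb R^4$ and determine which of them have a polyhedral Lyapunov function. We then express non-halting by a finite list of rules, and finally realize these rules geometrically.

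### A. Weaves

Write $z=(x,s)\in\mathbb R^3\times\mathbb R$, and let $S=(0,1)^2\times\{1\}\subset\mathbb R^3$. A *wire* consists of the following rational data:

- a *footprint* $R\subset S$, which is a closed segment or a closed convex polygon;
- an *axis* $\omega\in\mathbb R^3_*$, orthogonal to some point of $R$;
- a vector $h\in\mathbb R^3$ with $|h^\top y|<4$ for all $y\in R$.

We call $h^\top y$ the *height* of the wire over $y$. To the wire we associate the cone and the linear vector field
$$H=\{r\,(y,h^\top y): r\ge0,\ y\in R\},\qquad A(x,s)=\big(\omega\times x,\ h^\top(\omega\times x)\big).$$

The flow of $A$ rotates $x$ about $\omega$. It preserves $|x|$, $\omega^\top x$ and $s-h^\top x$. Every nonzero orbit that starts in $H$ leaves $H$ within one period. Indeed, if $y\in R$ is orthogonal to $\omega$, then $y^\top x$ has mean zero along the orbit, whereas it is positive on $H\setminus\{0\}$.

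A *weave* is a finite family of wires $(R_i,\omega_i,h_i)$ in which any two wires have different heights over each common point of their footprints. Thus the cones $H_i$ meet only at the origin. Apart from the origin, they lie in the interior of
$$\Omega=\{(x,s): 0\le x_1\le x_3,\ 0\le x_2\le x_3,\ |s|\le4x_3\}.$$

**Proposition 5.** From a weave one can compute $K>0$ and a continuous system $\dot z=f(z)$ in $\mathbb R^4$ such that

- (a) $f(z)=A_iz$ on $H_i$;
- (b) $f(z)=-Kz$ outside the interior of $\Omega$;
- (c) $\frac{d}{dt}|x|<0$ on $\Omega\setminus\bigcup_iH_i$.

This system is globally exponentially stable. Its number of modes is bounded in terms of the total number of vertices of the footprints.

*Proof.* See Appendix A. ∎

**Example 1 (Running example).** Take a rational triangle in $S$ and orient its sides cyclically. On each side put two wires that flow along that side. The height of one goes from $1$ to $2$, and the height of the other goes from $-1$ to $-2$. These six wires form a weave.

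### B. Self-supporting sets

Let $Z_i=\{(x,s)\in H_i:|x|=1\}$. These sets are compact and disjoint, and we denote their union by $Z$. The point of $Z_i$ *over* $y\in R_i$ is the one with $x=y/|y|$. Write $z'\preceq z$ if the flow leads from $z'$ to $z$ in some time $\tau\ge0$ without leaving $Z$.

A *stack* is a triple of points of $Z$ of the form $(x,s^-),(x,s),(x,s^+)$ with $s^-<s<s^+$. The second point is its *middle*, and the other two are its *ends*. The three points lie on different wires, which are at positive distance from each other. Hence the set of stacks is compact.

A set $X\subseteq Z$ is *self-supporting* if, for every $z\in X$, some $z'\preceq z$ is the middle of a stack whose two ends belong to $X$.

**Proposition 6.** For the system of Proposition 5, the following are equivalent.

1. It has a polyhedral Lyapunov function.
2. It has a quasiconvex Lyapunov function.
3. The only self-supporting set is the empty set.

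*Proof.* Clearly 1 implies 2. That 3 implies 1 is proved in Appendix B.

Assume 2, and let $V$ be the function. Since $f$ is homogeneous, we may rescale so that $V$ is defined on a ball containing $Z$. Suppose that $X$ is nonempty and self-supporting. The relation $\preceq$ is closed, because travel times in $Z$ are bounded, and the set of stacks is compact. So the closure of $X$ is also self-supporting, and we may take $X$ compact.

Choose a maximizer of $V$ on $X$, and consider the finitely many points of $X$ with the same $x$. By quasiconvexity, the highest or the lowest of them is also a maximizer. Call it $z$. Let $z'\preceq z$ be the middle of a stack with ends in $X$. Quasiconvexity gives $V(z')\le\max_XV=V(z)$, so strict decrease forces $z'=z$. But then $z$ is neither the highest nor the lowest, a contradiction. ∎

**Example 2 (Running example).** In Example 1, each wire starts between the terminal points of two other wires. So $Z$ is self-supporting, and the system, although stable, has no convex Lyapunov function.

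Now let the heights go from $\pm2$ to $\pm1$ instead. Every stack then has an end that is the initial point of a wire. Such a point is not a middle and has no predecessor other than itself. So there is no nonempty self-supporting set, and a polyhedral Lyapunov function exists.

### C. Rules

Consider a finite set of symbols, including $\mathsf{One}$ and $\mathsf{Root}$, and finitely many *rules*
$$P(t)\leftarrow P'(\alpha t)\wedge P''(\beta t),\qquad \alpha,\beta\in\mathbb Q_{>0},\quad P\ne\mathsf{One}.\tag{1}$$
We call $P$ the *head* and the two terms on the right the *premises*. A rule written with one premise has that premise twice.

For $\rho>0$, a *$\rho$-model* assigns a bounded set $T_P\subseteq\mathbb R$ to each symbol, so that

- $T_{\mathsf{One}}\subseteq\{\rho\}$ and $T_{\mathsf{Root}}\neq\emptyset$;
- for all $P\ne\mathsf{One}$ and $t\in T_P$, some rule (1) with head $P$ has $\alpha t\in T_{P'}$ and $\beta t\in T_{P''}$.

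By [14, Ch. 14], there is a deterministic two-counter machine, with initial instruction $q_0$, for which the set
$$E=\{k\in\mathbb N:\text{the machine halts when started with counters }(k,0)\}$$
is undecidable. Fix this machine, and put $\pi_1=2$ and $\pi_2=3$. We use one symbol for each instruction, together with $\mathsf{One}$, $\mathsf{Root}$, $\mathsf{Valid}$, $\mathsf{Zero}_1$ and $\mathsf{Zero}_2$. For $j=1,2$, take the rules
$$\begin{aligned}\mathsf{Valid}(t)&\leftarrow\mathsf{One}(t),&\mathsf{Valid}(t)&\leftarrow\mathsf{Valid}(\pi_jt),\\ \mathsf{Zero}_j(t)&\leftarrow\mathsf{One}(t),&\mathsf{Zero}_j(t)&\leftarrow\mathsf{Zero}_j(\pi_{3-j}t).\end{aligned}$$

An instruction $q$ that increments counter $j$ and goes to $q'$ gives the rule
$$q(t)\leftarrow q'(t/\pi_j).$$
An instruction $q$ that goes to $q'$ if counter $j$ is zero, and otherwise decrements it and goes to $q''$, gives the rules
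$$q(t)\leftarrow q'(t)\wedge\mathsf{Zero}_j(t),\qquad q(t)\leftarrow q''(\pi_jt)\wedge\mathsf{Valid}(\pi_jt).$$
The halting instruction is the head of no rule. The input enters only through the last rule,
$$\mathsf{Root}(t)\leftarrow\mathsf{One}(t)\wedge q_0(2^{-k}t).$$

**Lemma 7.** Let $\rho>0$. If $k\in E$, there is no $\rho$-model. If $k\notin E$, there is a $\rho$-model with $T_{\mathsf{Root}}=\{\rho\}$ and all sets contained in $(0,\rho]$.

*Proof.* Call $\rho\,2^{-k_1}3^{-k_2}$ the *code* of $(k_1,k_2)\in\mathbb N^2$. Consider a $\rho$-model. Since $T_{\mathsf{Valid}}$ is bounded, each of its nonzero elements reaches $\rho$ after finitely many multiplications by $2$ or $3$, and is therefore a code. Likewise, each nonzero element of $T_{\mathsf{Zero}_j}$ is a code with $k_j=0$.

Since $T_{\mathsf{Root}}\ne\emptyset$, the code of $(k,0)$ belongs to $T_{q_0}$. Suppose that the code of $(k_1,k_2)$ belongs to $T_q$. By unique factorization, the only rule that can justify this is the one for the machine's actual step. So the code of the next counter values belongs to the set of the next instruction. The set of the halting instruction is empty, so the machine never halts.

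Conversely, suppose that the machine never halts. Let $T_q$ consist of the codes with which the run visits $q$. Let $T_{\mathsf{Valid}}$ consist of all codes and $T_{\mathsf{Zero}_j}$ of those with $k_j=0$. With $T_{\mathsf{One}}=T_{\mathsf{Root}}=\{\rho\}$, this is a $\rho$-model. ∎

In each recursive rule, we now replace the premise symbol $P$ by a fresh symbol $P^*$, whose only rule is $P^*(t)\leftarrow P(t)$. Lemma 7 is unaffected, and no rule has its head among its premises.

### D. Layout and overall reduction

We draw oriented rational segments in the square $S$, and then turn them into wires. Buses and connectors will carry values of $t$, and mirrors will multiply these values by constants. The rail and the feeders will make every wire depend on $\mathsf{Root}$.

*Step 1: rail and buses.* Draw a vertical segment oriented upward, the *rail*, and mark an interior point $o$ on it. Strictly to its right, draw one horizontal segment for each symbol, its *bus*, oriented rightward. The buses lie on distinct lines, none of which contains $o$. Inside the left half of bus $P$, mark a separate point, a *gate*, for each rule with head $P$. Inside the left half of bus $\mathsf{One}$, mark a point, the *pin*.

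*Step 2: connectors.* For each of the two premises of each rule, say $P'(\alpha t)$, draw a *connector* ending at the gate of that rule. It starts at a point inside the right half of bus $P'$, its *tap*. We say that this connector *reads* $(P',\alpha)$. Draw two more connectors that read $(\mathsf{Root},1)$ and end at $o$.

Choose the taps one at a time. The line of each new connector must avoid all previous marked points, endpoints and crossing points, except its own target. The target is not on the line of the bus being read, so this excludes only finitely many taps.

*Step 3: labels.* For each bus and connector, choose a rational $n\in\mathbb R^3_*$ orthogonal to all its points. Its *label* at $y\in S$ is
$$\ell(y)=n^\top y/|y|.$$
Through each gate draw a rational line $\sigma$, different from the line of the bus, that has the two connectors strictly on opposite sides apart from the gate itself. Rescale the vectors $n$ of these connectors so that their labels agree with the label of the bus at a second rational point of $\sigma$. All three labels vanish at the gate. By linearity of the numerators, *the three labels agree along $\sigma$*.

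At $o$, let $\sigma$ be the line of the rail, and rescale so that the labels of the two connectors agree along it.

*Step 4: mirrors.* Consider a connector that reads $(P',\alpha)$. The equation
$$\ell_{\text{bus }P'}(y)=\alpha\,\ell_{\text{connector}}(y)\tag{2}$$
defines a rational line through the tap, different from the lines of the bus and the connector. On this line draw an oriented segment, the *mirror*, with the tap in its interior. Make the mirrors so short that they meet no other segments. The initial point of a mirror is its *anchor*.

*Step 5: feeders.* To each anchor, and to the pin, draw two *feeders*. They start at interior points of the rail above $o$, their *outlets*. Choose the outlets one at a time, with the same avoidance condition as in Step 2.

Now no two segments are collinear. Apart from the *junctions* listed in the table below, no point lies on three segments, and no point of the rail lies on another segment.

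*Step 6: heights.* Each segment will carry one wire, except the rail, which will carry two, with constant heights $-1$ and $1$. Buses have height $0$ and mirrors have height $2$. The height of a connector goes from $1$ to $\pm3$, and that of a feeder goes from $0$ to $\pm3$. Two segments with the same target receive opposite signs.

| Junction | Wires from lowest to highest | Heights |
|---|---|---|
| tap | bus, connector, mirror | $0,1,2$ |
| gate | connector, bus, connector | $-3,0,3$ |
| pin | feeder, bus $\mathsf{One}$, feeder | $-3,0,3$ |
| anchor | feeder, mirror, feeder | $-3,2,3$ |
| outlet | rail, feeder, rail | $-1,0,1$ |
| $o$ | connector, rail, rail, connector | $-3,-1,1,3$ |

Extend each height to a rational affine function on $S$. Then add small constants, so that the heights also differ at all other crossings. The axis of a wire is a rational vector orthogonal to its segment, with the sign that makes the flow follow the orientation. In particular, the label of a bus or connector is constant along its flow.

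*Step 7: footprints.* The footprint of a rail wire, mirror or feeder is its segment. For a bus or connector, take the Minkowski sum of its segment with $[-\delta,\delta]^2\times\{0\}$. If a connector ends at a gate, intersect this polygon with the closed half-plane bounded by $\sigma$ that contains the segment. Thus *the footprints of the two connectors of a gate meet only on $\sigma$*.

As $\delta\to0$, the footprints converge to the segments. By compactness, the following holds for all small $\delta>0$.

> **(G)** The wires form a weave. Any three wires whose footprints share a point belong to one junction, and over each shared point their heights are ordered as in the table.

Fix such a rational $\delta$. Finally, move the pin, together with the ends of its two feeders, to a nearby rational point where bus $\mathsf{One}$ has a label $\rho>0$. Keep the height functions of these feeders and adjust their axes. By compactness again, (G) persists if the move is small.

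Call the mirrors and the lines $\sigma$ through the junctions of a bus or connector its *transversals*. On a transversal, the label is a nonzero multiple of the sine of the signed angle between $y$ and the junction. Angles between points of $S$ are less than $\pi/2$, so *the label is injective on each transversal*. If the move of the pin is small enough, we also have the following.

> **(T)** For every $t\in(0,\rho]$, each bus and each connector has a flow arc of label $t$ that stays over its footprint and meets its transversals in the order of the junctions. On bus $\mathsf{One}$, the arc of label $\rho$ starts over the pin. The arcs of the connectors ending at $o$ meet the rail below all outlets.

Indeed, as $t\to0$, the orbits of label $t$ converge in the $C^1$ sense to the orbit that runs along the segment. The segment crosses its transversals and lies in the interior of the Minkowski sum. The cut along $\sigma$ does no harm, since the arc of a connector can be stopped when it first reaches $\sigma$.

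Flow arcs project to arcs of circles on the unit sphere. So (G) and (T) are first-order statements over the reals, and suitable $\delta$ and pin can be found by search [17]. The weave is therefore computable from $k$. Its number of wires does not depend on $k$, and each footprint has at most seven vertices.

**Lemma 8.** This weave has a nonempty self-supporting set if and only if $k\notin E$.

*Proof.* By (G), every stack is of one of the following kinds.

- (i) The middle is on a bus $P\neq\mathsf{One}$. The ends are on the two connectors of a gate of $P$, over a point of its line $\sigma$.
- (ii) The middle is on bus $\mathsf{One}$. The ends are on feeders, over the pin.
- (iii) The middle is on a connector. The ends are on the bus it reads and on its mirror, so (2) holds.
- (iv) The middle is on a mirror. The ends are on feeders.
- (v) The middle is on a feeder. The ends are on the rail wires.
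- (vi) The middle is on a rail wire. At least one end is on a connector that reads $(\mathsf{Root},1)$.

Let $X$ be nonempty and self-supporting. Let $T_P$ be the set of labels of the points of $X$ on bus $P$. These sets are bounded, and we claim that they form a $\rho$-model.

Starting from any point of $X$ and applying (i)–(v), we reach a point of $X$ on a rail wire. Then (vi) and (iii) give a point of $X$ on bus $\mathsf{Root}$. So $T_{\mathsf{Root}}\ne\emptyset$.

Labels are constant along the flow, so (ii) gives $T_{\mathsf{One}}\subseteq\{\rho\}$. Now let $t\in T_P$ with $P\ne\mathsf{One}$. By (i) and Step 3, there is a rule (1) with head $P$ whose two connectors both contain a point of $X$ with label $t$. By (iii), $\alpha t\in T_{P'}$ and $\beta t\in T_{P''}$. This proves the claim, and Lemma 7 gives $k\notin E$.

Conversely, let $k\notin E$ and take the model given by Lemma 7. Let $X$ consist of

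- all points of the feeders and mirrors;
- the points of both rail wires over the outlets;
- on each bus $P$, the points with label in $T_P$ over the mirrors of its taps;
- on each connector reading $(P',\alpha)$, the points over its line $\sigma$ whose label $t\in(0,\rho]$ satisfies $\alpha t\in T_{P'}$.

These points exist by (T). For each of them we exhibit an upstream stack with both ends in $X$.

For a feeder, use its outlet. For a mirror, use its anchor. For a rail wire, use the point near $o$ where both connectors have label $\rho$. For bus $\mathsf{One}$, use the pin.

For a point of label $t$ on another bus $P$, choose a rule that justifies $t\in T_P$. Follow the arc of label $t$ back to the line $\sigma$ of its gate. Both connectors have label $t$ there. By injectivity of the labels, their arcs of label $t$ meet $\sigma$ at this same point, so both ends belong to $X$.

For a point of label $t$ on a connector reading $(P',\alpha)$, follow its arc back to the mirror. By (2), the bus has label $\alpha t\in T_{P'}$ there. By injectivity again, both ends belong to $X$. ∎

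*Proof of Theorem 2.* For $d=4$, apply Proposition 5 to the weave above. The system is continuous and globally exponentially stable, and its number of modes is bounded independently of $k$. Proposition 6 and Lemma 8 give statements 1 and 2.

For $d>4$, add variables $w\in\mathbb R^{d-4}$ with $\dot w=-w$. A polyhedral Lyapunov function $V$ extends to $\max\{V(z),\|w\|_\infty\}$. A quasiconvex Lyapunov function of the larger system restricts to one on $w=0$. ∎

## IV. The Planar Case

Planar switched systems are classically analyzed by following a worst-case trajectory once around the origin; see, e.g., [18]. We use a similar idea, with convexity taken into account by monotone envelopes.

Let $e(\theta)=(\cos\theta,\sin\theta)$. The admissible directions for a gradient at $e(\theta)$ form the open interval
$$J(\theta)=\{\varphi\in(\theta-\tfrac\pi2,\theta+\tfrac\pi2): e(\varphi)^\top v<0\text{ for all }v\in\mathcal F(e(\theta))\}.$$
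If all these intervals are nonempty, write $J(\theta)=(a(\theta),b(\theta))$. Since the domains are closed, $a$ is upper semicontinuous and $b$ is lower semicontinuous. Define
$$a^*(\theta)=\max_{\theta'\le\theta}a(\theta'),\qquad b^*(\theta)=\min_{\theta'\ge\theta}b(\theta').$$
Both extrema are attained within distance $\pi$ of $\theta$. With the convention $\tan(\pm\pi/2)=\pm\infty$, put
$$I(\varphi)=\int_0^{2\pi}\tan(\varphi(\theta)-\theta)\,d\theta .$$

**Proposition 9.** A planar system has a polyhedral Lyapunov function if and only if all $J(\theta)$ are nonempty, $a^*<b^*$ everywhere, and $I(a^*)<0<I(b^*)$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.* The maps sending $e(\theta)$ to $e(a(\theta))$, $e(b(\theta))$, $e(a^*(\theta))$ and $e(b^*(\theta))$ are semialgebraic and can be computed by quantifier elimination. In particular, the first two conditions of Proposition 9 are decidable. Assume that they hold.

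Over one period, $a$ is continuous and monotone on each of finitely many intervals. So we can split the circle into finitely many arcs with algebraic endpoints, on each of which $a^*$ is constant or equal to $a$. After refining the arcs, the vector $e(a^*(\theta))$ is on each arc an algebraic constant, or orthogonal to $A_qe(\theta)$ for a fixed $q$, or orthogonal to $e(\theta)$.

On each arc, the integrand of $I(a^*)$ is therefore either $-\infty$ or a rational function of $\cos\theta$ and $\sin\theta$ with algebraic coefficients. Using a rational parametrization of the circle and partial fractions, we either detect that $I(a^*)=-\infty$ or obtain
$$I(a^*)=\beta_0+\sum_j\beta_j\log\gamma_j,$$
with algebraic $\beta_j$, nonzero algebraic $\gamma_j$, and specified complex logarithms. By Baker's theorem [19, Theorem 3.1], such a number is either zero or exceeds an effectively computable positive number in modulus. Its sign can thus be found by numerical approximation. The same applies to $I(b^*)$. ∎

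## V. Conclusions

From dimension four on, knowing that a hybrid linear system is exponentially stable does not allow one to decide whether it has a polyhedral Lyapunov function. A terminating synthesis procedure must therefore give up completeness, as those of [1], [2] do, even on continuous stable systems. In the plane, a complete procedure exists.

We have not settled dimension three. Our wires pass over one another in the three-dimensional space of rays of $\mathbb R^4$, and the space of rays of $\mathbb R^3$ has no room for such crossings.

## Appendix

### A. Proof of Proposition 5

*Construction.* Describe $\Omega$ and the cones $H_i$ by rational linear equations and inequalities, and cut $\mathbb R^4$ by all the corresponding hyperplanes. This gives a complete fan of closed cells, which are pointed because $\Omega$ is pointed. Each $H_i$ is a union of cells.

Choose a rational vector $r_\Sigma$ in the relative interior of each nonzero cell $\Sigma$. Each chain $\Sigma_1\subsetneq\dots\subsetneq\Sigma_l$ of nonzero cells spans a simplicial cone with generators $r_{\Sigma_1},\dots,r_{\Sigma_l}$. These cones form the barycentric subdivision of the fan. Fix an integer $K>3\max_i|\omega_i|$ and set
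$$f(r_\Sigma)=\begin{cases}A_ir_\Sigma&\text{if }\Sigma\subseteq H_i\text{ for some }i,\\-Kr_\Sigma&\text{otherwise.}\end{cases}$$
Extend $f$ linearly to each simplicial cone. This defines a continuous system, whose number of modes is bounded in terms of the number of hyperplanes.

*Properties (a)–(c).* Every $z\ne0$ is a combination, with positive coefficients, of the generators of one chain, and it lies in the relative interior of the largest cell $\Sigma_l$. The cells of the chain that lie in the cone of some wire form an initial part of the chain, and they all lie in the same $H_i$. Split $z=z'+z''$ accordingly, with $z'=0$ if this initial part is empty. Then
$$z'\in H_i,\qquad f(z)=A_iz'-Kz''.$$

If $z\in H_i$, then $z''=0$, which gives (a).

If $z'\neq0$, then $\Sigma_l$ contains an interior point of $\Omega$, so $\Sigma_l\subseteq\Omega$. Hence $z''\in\Omega$, and $z$ is interior to $\Omega$. This gives (b).

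If $z\in\Omega\setminus\bigcup_iH_i$, then $z',z''\in\Omega$ and $z''\ne0$, so $x''\ne0$. The definition of $\Omega$ gives $x'^\top x''\ge x_3'x_3''\ge|x'||x''|/3$. Therefore
$$\begin{aligned}x^\top\dot x&=x''^\top(\omega_i\times x')-K(x'+x'')^\top x''\\&\le(|\omega_i|-K/3)\,|x'||x''|-K|x''|^2<0,\end{aligned}$$
which is (c).

*Stability.* The norm $N(z)=\max\{|x|,|s|/5\}$ equals $|x|$ near each nonzero point of $\Omega$. By (a)–(c), its right derivative along trajectories is nonpositive and vanishes only on $\bigcup_iH_i$. A nonzero trajectory with constant $N$ would therefore stay in a single $H_i$, which is impossible. LaSalle's invariance principle gives global asymptotic stability. By uniform convergence on compact sets and homogeneity, there is a time in which the flow at least halves $N$ from every initial state. So the stability is exponential. ∎

### B. End of the proof of Proposition 6

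Assume that the empty set is the only self-supporting set. A dot denotes the derivative along $f$. For a stack with ends $z^\pm$ and middle $\lambda z^++(1-\lambda)z^-$, we call $\lambda W(z^+)+(1-\lambda)W(z^-)$ the *chord value* of a function $W$.

**Step 1: a function that decreases on $Z$ and is strictly convex on stacks.** Let $\mathcal W$ be the set of smooth functions $W:\mathbb R^4\to[0,\infty)$ such that

- $\dot W\le0$ on $Z$;
- for some $\kappa\in[0,1)$, the value of $W$ at the middle of every stack is at most $\kappa$ times its chord value.

This set is a convex cone containing $0$. Put
$$X=\{z\in Z:\dot W(z)=0\text{ for all }W\in\mathcal W\}.$$
At each point of $Z\setminus X$, some $W\in\mathcal W$ is positive, because a nonnegative smooth function has zero gradient at its zeros.

We show that $X$ is self-supporting. Let $z\in Z_i$, and let $\Gamma=\{z':z'\preceq z\}$. This is a compact orbit arc, shorter than a period. Suppose that every stack with middle in $\Gamma$ has an end outside $X$. We must show that $z\notin X$.

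Each of these stacks has positive chord value for some member of $\mathcal W$. By compactness, a finite sum $W_0\in\mathcal W$ has chord value greater than $1$ on all of them. (Take $W_0=0$ if there are none.) The stacks on which $W_0$ has chord value at most $1$ form a compact set, and their middles avoid $\Gamma$. So $\Gamma$ has an open neighborhood $\mathcal N$ that contains none of these middles and meets no $Z_j$ with $j\neq i$.

Next we construct a smooth function $B:\mathbb R^4\to[0,1]$, supported in $\mathcal N$, with $\dot B\le0$ on $Z$ and $\dot B(z)<0$. Near $\Gamma$, use as coordinates the time $\tau$ of the flow of $A_i$, which is a rescaled rotation angle, and the conserved quantities $u=(|x|,\omega_i^\top x,s-h_i^\top x)$. Normalize $\tau$ so that $\Gamma$ is given by $u=u(z)$ and $-\tau_0\le\tau\le0$.

By the definition of $\Gamma$, there is $\tau_1>\tau_0$, arbitrarily close to $\tau_0$, such that the orbit is outside $Z_i$ at time $-\tau_1$. Take $B=\chi(\tau)\psi(u)$, where both factors are smooth with values in $[0,1]$, and

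- $\psi$ has small support and equals $1$ at $u(z)$;
- $\chi$ is supported in $[-\tau_1-\eta,\eta]$, is nonincreasing for $\tau\ge-\tau_1+\eta$, and has $\chi'(0)<0$.

If $\eta$ and the support of $\psi$ are small, then $B$ is supported in $\mathcal N$, and the part of its support where $\chi$ increases misses $Z$. So $B$ has the required properties.

Let $\kappa$ be the constant of $W_0$, let $\varepsilon=(1-\kappa)/2$, and put $W=W_0+\varepsilon B$. The value at a middle increases by at most $\varepsilon$, and only when the chord value of $W_0$ exceeds $1$. Chord values do not decrease. Hence $W\in\mathcal W$, with constant $\kappa+\varepsilon$. Since $\dot W(z)<0$, we get $z\notin X$.

Thus $X$ is self-supporting, and so $X=\emptyset$. By compactness of $Z$, a finite sum $W\in\mathcal W$ satisfies $\dot W<0$ on all of $Z$. Then $W>0$ on $Z$, so the value of $W$ at the middle of each stack is strictly less than its chord value.

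**Step 2: convexity in the variable $s$.** Let $\hat R_i=\{y/|y|:y\in R_i\}$, a subset of the unit sphere $\mathbb S^2$. We construct a smooth function $G$ on $\mathbb S^2\times\mathbb R$ such that
$$\partial_s^2G>0\ \text{ for }|s|\le4,\qquad G(p,h_i^\top p)=W(p,h_i^\top p)\ \text{ for }p\text{ near }\hat R_i.\tag{3}$$

Fix $p_0\in\mathbb S^2$, and let $L=\{i:p_0\in\hat R_i\}$. The nodes $s_i=h_i^\top p_0$, $i\in L$, are distinct, and any three of them form a stack. By Step 1, the points $(s_i,W(p_0,s_i))$ are in strictly convex position. So they lie on the graph of a smooth function $g$ with $g''>0$. To obtain $g$, subtract a small multiple of $s^2$, take the maximum of one strictly supporting line through each point, smooth its corners, and add the multiple back. If $L$ is empty, take $g(s)=s^2$.

For $p$ near $p_0$, add to $g$ the Lagrange polynomial in $s$ that corrects its values at the nodes $h_i^\top p$ to $W(p,h_i^\top p)$, for $i\in L$. This correction is smooth in $p$ and vanishes at $p_0$. So the second derivative in $s$ stays positive on $[-4,4]$ for all $p$ in a neighborhood of $p_0$. Shrink this neighborhood so that its closure misses every $\hat R_i$ with $i\notin L$.

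Take a finite cover of $\mathbb S^2$ by such neighborhoods, and glue the local functions by a partition of unity in $p$. The result satisfies (3). The flow of $A_i$ preserves the equations $|x|=1$ and $s=h_i^\top x$, so $\dot G=\dot W<0$ on $Z$.

**Step 3: convexity in all variables.** For $x\ne0$, put
$$U(x,s)=|x|\,G(x/|x|,\,s/|x|)+C_0|x|.$$
Let $\Omega_1=\Omega\cap\{|x|=1\}$. This set is compact, and $|s|\le4$ on it.

Fix $z=(x,s)\in\Omega_1$. By homogeneity, $z$ lies in the kernel of the Hessian of $U$. On the complementary hyperplane $\{(\xi,\zeta):\xi\perp x\}$, the Hessian of $|x|$ is the form $|\xi|^2$. It vanishes only in the direction of $s$, where the Hessian of the first term of $U$ is positive by (3). By compactness, for large $C_0$ the Hessian of $U$ is positive definite on this hyperplane for all $z\in\Omega_1$. Hence $U$ is convex on $\Omega\setminus\{0\}$.

By convexity and Euler's identity,
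$$\bar U(z)=\max_{z'\in\Omega_1}\nabla U(z')^\top z$$
is a convex homogeneous function on $\mathbb R^4$ that agrees with $U$ on $\Omega\setminus\{0\}$. Define
$$V(z)=\max\{\bar U(z)+C|x|,\ C|s|/5\}.$$
This function is convex and homogeneous. For large $C$, it is positive on $\mathbb R^4_*$ and equals $U+C|x|$ on $\Omega\setminus\{0\}$.

**Step 4: decrease.** On $\Omega_1$, the continuous function $\frac d{dt}|x|$ is nonpositive and vanishes exactly on $Z$. On $Z$ we have $\dot U=\dot G<0$. By compactness, $\dot U+C\frac d{dt}|x|<0$ on $\Omega_1$ for large $C$. So $\nabla V^\top f<0$ in the interior of $\Omega$.

At every other nonzero point, $f(z)=-Kz$, so $c^\top f(z)=-KV(z)<0$ for all $c\in\partial V(z)$. Lemma 1 now gives a polyhedral Lyapunov function. ∎

### C. Proof of Proposition 9

The functions $a^*$ and $b^*$ are nondecreasing, and they increase by $2\pi$ over each period. The first is right-continuous and the second is left-continuous. If $a^*<b^*$, then
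$$\theta-\tfrac\pi2\le a^*(\theta)<b^*(\theta)\le\theta+\tfrac\pi2,$$
and the periodic lower semicontinuous function $b^*-a^*$ has a positive minimum. So $I(a^*)\in[-\infty,\infty)$ and $I(b^*)\in(-\infty,\infty]$ are well defined.

*Necessity.* Let $V$ satisfy (C1) and (C2). A piece that is active at $e(\theta)$ has an angle $\varphi(\theta)\in J(\theta)$. The outer normals of a convex polygon turn monotonically, so $\varphi$ is nondecreasing. Hence $a^*<\varphi<b^*$. Almost everywhere,
$$\frac d{d\theta}\log V(e(\theta))=\tan(\varphi(\theta)-\theta).$$
So $I(\varphi)=0$, and therefore $I(a^*)<0<I(b^*)$.

*Sufficiency.* For $\eta>0$, put
$$\varphi_\eta(\theta)=\eta+\frac1\eta\int_\theta^{\theta+\eta}a^*(\theta')\,d\theta'.$$
This function is continuous, nondecreasing and greater than $a^*$, and it decreases pointwise to $a^*$ as $\eta\downarrow0$. The sets $\{\theta\in[0,2\pi]:\varphi_\eta(\theta)\ge b^*(\theta)\}$ are compact and nested, with empty intersection. Thus $\varphi_\eta<b^*$ for small $\eta$. By monotone convergence, also $I(\varphi_\eta)<0$ for small $\eta$.

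The symmetric construction from $b^*$ gives a continuous nondecreasing function strictly between $a^*$ and $b^*$ for which $I$ is positive. Some convex combination $\varphi$ of the two functions has $I(\varphi)=0$. Therefore
$$V(re(\theta))=r\exp\int_0^\theta\tan(\varphi(\theta')-\theta')\,d\theta'$$
is well defined, homogeneous, and positive and $C^1$ on $\mathbb R^2_*$. Its gradient at $e(\theta)$ is a positive multiple of $e(\varphi(\theta))$. The normal of the curve $V=1$ thus turns monotonically through one full turn, so $V$ is convex. Since $\varphi(\theta)\in J(\theta)$, Lemma 1 applies. ∎

## References

[1] G. O. Berger and S. Sankaranarayanan, "Learning fixed-complexity polyhedral Lyapunov functions from counterexamples," *IEEE CDC*, 2022. arXiv:2204.06693.

[2] G. O. Berger and S. Sankaranarayanan, "Counterexample-guided computation of polyhedral Lyapunov functions for piecewise linear systems," *Automatica*, 2023. arXiv:2206.11176.

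[3] D. Kousoulidis and F. Forni, "Polyhedral Lyapunov functions with fixed complexity," *IEEE CDC*, 2021. arXiv:2103.03613.

[4] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[5] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Analysis: Hybrid Systems*, vol. 21, 2016.

[6] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

[7] P. Prabhakar and M. Viswanathan, "On the decidability of stability of hybrid systems," *HSCC*, 2013.

[8] I. O. Shevchenko, J. Liu, and X. Liu, "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[9] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

[10] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434.

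[11] W. Jongeneel and R. Schwan, "On continuation and convex Lyapunov functions," arXiv:2301.05932.

[12] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146.

[13] P. Mason, Y. Chitour, and M. Sigalotti, "On universal classes of Lyapunov functions for linear switched systems," arXiv:2208.09179.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoretical Computer Science*, vol. 138, 1995.

[16] J. Pach, R. Pollack, and E. Welzl, "Weaving patterns of lines and line segments in space," *Algorithmica*, vol. 9, 1993.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.

[18] M. Balde, U. Boscain, and P. Mason, "A note on stability conditions for planar switched systems," *International Journal of Control*, vol. 82, 2009.

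[19] A. Baker, *Transcendental Number Theory*. Cambridge University Press, 1975.
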